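# Trajectory Optimization on Lie Groups: The Limits of Adjoint-Free Hessian Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The projection operator Newton method on a Lie group builds its quadratic model from an affine connection and an adjoint state. We ask when a better connection, or any smooth weight depending only on state, control, and time, can replace the adjoint. The system is control affine and the incremental cost is uniformly convex in the control. The weight may be tailored to both, but not to the boundary data. Near a point where the system is static feedback linearizable, a suitable connection gives quadratic convergence without the adjoint. Near a regular point where the involutivity test for linearizability fails, no weight does: the worst-case convergence factor of full steps is bounded away from zero, uniformly in the weight. If the weight has the exact control Hessian and step sizes are at most one, the best worst-case factor on a family of problems with second-order margin ε is 1 − Θ(ε), as for steepest descent. For full steps, a correction of rank N leaves a factor of order at least N⁻ˢ on almost every extremal, where s is fixed by the first failing Lie bracket. This exponent is locally sharp. The lower bounds apply to every underactuated, strongly accessible, left-invariant system on a compact Lie group.**

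***Index Terms*—Affine connections, feedback linearization, Lie groups, lower bounds, optimal control, projection operator approach.**

## I. INTRODUCTION

Second-order methods for optimal control solve a linear quadratic problem at each iteration. In differential dynamic programming [3] and in the projection operator Newton method [2], the weights of this problem contain second derivatives of the dynamics multiplied by an adjoint state. Gauss–Newton methods such as iLQR [4] omit that term. Their weights are functions of the current state and control, and their convergence is usually linear.

Saccon, Hauser, and Aguiar [1] extended the projection operator method to Lie groups. In their formulation an affine connection splits the Hessian into two parts. One is the second covariant derivative of the cost. The other contains the second covariant derivative $\mathbb D^2\mathcal P$ of the projection operator, and it is this part that requires the adjoint. They select the Cartan–Schouten (0) connection because it simplifies the formulas, and leave the effect of this choice for further study. Since a change of connection moves terms from one part to the other, one may hope to remove the second part entirely.

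This paper determines how far that idea can be taken for control-affine systems. We allow any smooth weight $W(g,u,t)$, whether or not it comes from a connection. The answer is governed by the bracket order $s$, which records where the classical test for feedback linearizability [9], [10] first fails.

- If the test succeeds, one connection makes $\mathbb D^2\mathcal P$ vanish on tangent directions and gives quadratic convergence for all costs. It exists locally, and also globally when the foliations in the test have smooth leaf spaces (Theorem 6.1).
- If $s$ is finite, every weight converges at best linearly on some problem. Weights with the exact control Hessian have, up to a constant, the worst-case iteration count of steepest descent (Theorem 5.1). The constants do not depend on the weight.
- If $s$ is finite, no fixed correction of finite rank restores superlinear convergence of full steps. Theorem 5.3 gives the locally sharp tradeoff between rank and convergence factor.

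The local form of the first statement is elementary, since one can work in linearizing coordinates. The main contribution is the converse and its quantitative forms.

The closest convergence result is that of Baumgärtner, Messerer, and Diehl [5]. In discrete time, they characterize by matrix inequalities the linear rate of a given Hessian approximation built from primal variables. Proposition 3.1 is a continuous-time version of this fact. Our bounds concern the best rate over all such approximations. Roulet *et al.* [6] use feedback linearization as a sufficient condition for fast convergence of regularized iLQR. They have no control cost, and the adjoint vanishes at their solution. Recent analyses of Newton's method that retain the adjoint include [7] and, on manifolds, [8]. We know of no earlier result showing that feedback linearizability is necessary for fast convergence of this class of methods.

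We use a standard representation of the second variation, in which Lie brackets appear as they do in the Goh and generalized Legendre conditions [11, Ch. 20]. Agrachev [12] and Baranzini [13] obtained the spectral asymptotics of the second variation along a fixed extremal. Lemma A.1 is a one-sided estimate of the same kind. What we add is that one bracket coefficient cannot be cancelled by any weight, even approximately, across an open family of extremals.

Section II describes the algorithms and the bracket order, and Section III computes the local convergence factor. Section IV isolates the bracket coefficient, and Section V derives the lower bounds. The connection is constructed in Section VI. Examples and conclusions follow in Sections VII and VIII. The two appendices prove Theorem 5.3.

## II. THE PROJECTION OPERATOR METHOD WITH A PRIMAL WEIGHT

### A. The Optimal Control Problem

On an $n$-dimensional Lie group $G$, consider

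$$\dot g=f(g,u)=f_0(g)+\sum_{a=1}^r u_af_a(g),\qquad g(0)=g_0, \tag{1}$$

with $f_1,\dots,f_r$ pointwise independent. A trajectory $\xi=(g,u)$ with bounded control has cost

$$h(\xi)=\int_0^{t_f}l(g,u,t)\,dt+m(g(t_f)).$$

All data are smooth, and $l_{uu}$ is uniformly positive definite. Hence the equations

$$\partial l/\partial u_a+\langle p,f_a(g)\rangle=0,\qquad a=1,\dots,r, \tag{2}$$

determine $u$ as a smooth function of $t$, $g$, and the numbers $\langle p,f_a(g)\rangle$. An *extremal* is an integral curve $(g(t),p(t))$ of the Hamiltonian $\min_u(l+\langle p,f\rangle)$ on $T^*G$. Its trajectory is stationary for $h$ when $\mathrm Dm(g(t_f))=p(t_f)$.

A tangent vector $\zeta=(z,v)$ to the trajectory manifold solves the linearization of (1) with $z(0)=0$. We identify it with $v$, and write $z_v$ when needed. The $L^2$ norm is $\|\cdot\|$, and $|v|_R^2=v^TRv$. For a bilinear form $H$ we abbreviate $H(v,v)$ to $H(v)$.

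At a stationary trajectory, $H$ denotes the second variation of $h$. The trajectory is an *SSC minimizer* if it satisfies the second-order sufficient condition that $H$ is coercive on $L^2$. Set

$$V=\{v\in L^2:\ z_v(t_f)=0\}.$$

For $v'\in V$, the number $H(v,v')$ depends on the extremal but not on the Hessian of $m$.

The projection operator $\mathcal P_K$ maps a curve $(\bar g,\bar u)$ to the trajectory of (1) under the feedback $u=\bar u+K(t)\log(g^{-1}\bar g)$. For any connection on $G\times\mathbb R^r$ and any tangent $\zeta$, the chain rule [1, Eq. (69)] reads

$$\mathbb D^2(h\circ\mathcal P)(\xi)\cdot(\zeta,\zeta)=\mathbb D^2h(\xi)\cdot(\zeta,\zeta)+\mathrm Dh(\xi)\cdot\mathbb D^2\mathcal P(\xi)\cdot(\zeta,\zeta). \tag{3}$$

At a stationary trajectory this equals $H(v)$.

### B. The Algorithm

*Definition 2.1:* A *primal weight* is a smooth, time-dependent field $W(g,u,t)$ of symmetric bilinear forms on $G\times\mathbb R^r$. A *terminal weight* is a smooth field $P$ of such forms on $G$. Along a trajectory $\xi$ they define the model

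$$M_\xi(v)=\int_0^{t_f}W(\xi(t),t)(\zeta,\zeta)\,dt+P(g(t_f))(z(t_f),z(t_f)).$$

**Algorithm** (projection operator method with a primal weight)

**given** a trajectory $\xi_0$
**for** $i=0,1,2,\dots$
choose a gain $K_i$ and a step size $\gamma_i\in(0,1]$

$$\zeta_i=\arg\min_{\zeta\ \mathrm{tangent}}\ \mathrm Dh(\xi_i)\cdot\zeta+\tfrac12M_{\xi_i}(v)\qquad\text{(search direction)}$$

$$\xi_{i+1}=\mathcal P_{K_i}\big(\xi_i\exp(\gamma_i\zeta_i)\big)\qquad\text{(update)}$$

**end**

As in [1], $\xi\exp\zeta=(g\exp z,u+v)$ with $z$ left trivialized. The gains obey an arbitrary fixed bound in $L^\infty$.

The weight $W$ may be designed with full knowledge of $f$, $l$, and $t_f$, but it must serve a family of boundary data $(g_0,m)$. Some restriction of this kind is needed, because along a single extremal the adjoint is a function of time and could be stored in $W$. The terminal weight may be chosen separately for each problem.

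At an SSC minimizer $\xi^*$ we write $M=M_{\xi^*}$. We consider only models for which $M$ is coercive, so that the search direction problem is well posed.

*Definition 2.2:* Let $e_i=u_i-u^*$. A factor $\theta\in(0,1)$ is *attained* if there is a constant $C$ such that, for every sufficiently small $\|e_0\|_\infty$, some choice of gains and step sizes gives

$$\|e_i\|_\infty\le C\theta^i\|e_0\|_\infty\qquad\text{for all }i.$$

Let $\rho$ be the infimum of the attained factors, with $\rho=1$ if there are none. Define $\rho_1$ in the same way for full steps, $\gamma_i\equiv1$.

A lower bound on $\rho$ therefore applies to every line search in $(0,1]$ and every bounded rule for redesigning the gain.

### C. The Bracket Order

Let $D_0=0$ and $D_j=\operatorname{span}\{\operatorname{ad}_{f_0}^if_a:\ 0\le i<j,\ 1\le a\le r\}$.

*Definition 2.3:* Suppose that, near $g$, the distributions $D_1,\dots,D_k$ have constant rank and $D_1,\dots,D_{k-1}$ are involutive. The *bracket order* at $g$ is

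- $s=2k-2$ if $[D_{k-1},D_k]\not\subset D_k$ at $g$;
- $s=2k-1$ if $[D_{k-1},D_k]\subset D_k$ near $g$, but $[D_k,D_k]\not\subset D_k$ at $g$.

The order is $s=\infty$ if, near $g$, all $D_j$ are involutive of constant rank and $D_n=TG$.

By [9], [10], $s=\infty$ exactly when a local change of coordinates and an invertible static feedback turn (1) into a controllable linear system on an open set.

If (1) satisfies the strong accessibility rank condition, the order is defined on an open dense set. Indeed, every open set contains a smaller one on which all $D_j$ have constant rank. If they are all involutive there, $D_n$ contains the strong accessibility distribution, so $s=\infty$. Otherwise, the first $D_k$ that is not involutive there supplies a point of finite order.

## III. THE LOCAL CONVERGENCE FACTOR

A *correction of rank at most $N$* adds to every $M_\xi$ a fixed form $\sum_{i=1}^N\mu_i\langle\phi_i,v\rangle^2$, with $\mu_i\in\mathbb R$ and $\phi_i\in L^\infty$. It may be chosen with knowledge of the solution. Corrections are allowed only in this section and in Theorem 5.3.

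*Proposition 3.1:* At an SSC minimizer, let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $H(v)/M(v)$ over $v\neq0$. Then

$$\rho_1=\min\{1,\ \max_\pm|1-\lambda_\pm|\},\qquad \rho\ge1-\lambda_-. \tag{4}$$

If $M=H$, full steps converge quadratically in $L^\infty$ for every choice of bounded gains.

*Proof:* Parameterize trajectories by their controls. The gradient of $h$ is a smooth map from a neighborhood of $u^*$ in $L^\infty$ into $L^\infty$. Its derivative at $u^*$ is the operator $\mathbf H$ representing $H$.

The operator representing $M_\xi$ is multiplication by $W_{uu}$ plus an integral operator with bounded kernel. Both parts depend Lipschitz continuously on $u$. Denote this operator at $u^*$ by $\mathbf M$. The operator $\mathbf H$ has the same structure, with $l_{uu}$ in place of $W_{uu}$.

Concentrating $v$ near one time shows that, along $\xi^*$,

$$W_{uu}>0,\qquad \lambda_-W_{uu}\le l_{uu}\le\lambda_+W_{uu}. \tag{5}$$

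The integral parts map $L^2$ boundedly into $L^\infty$. Hence an operator of this structure is invertible on $L^\infty$ whenever it is invertible on $L^2$ and its multiplier is uniformly invertible. This applies to $\mathbf M$, and to $\mathbf H-\lambda\mathbf M$ for complex $\lambda\notin[\lambda_-,\lambda_+]$. Thus the $L^\infty$ spectrum of $T=\mathbf M^{-1}\mathbf H$ lies in $[\lambda_-,\lambda_+]$.

The search direction is $v_i=-Te_i+O(\|e_i\|_\infty^2)$. The curve $\xi_i\exp(\gamma_i\zeta_i)$ satisfies (1) up to a quadratic error. By Gronwall's inequality, projection changes it by a quadratic amount. Therefore

$$e_{i+1}=(\mathrm{id}-\gamma_iT)e_i+O(\|e_i\|_\infty^2), \tag{6}$$

uniformly in the gains and step sizes. This proves the last assertion. It also gives the upper bound on $\rho_1$, on passing to an equivalent norm in which the norm of $\mathrm{id}-T$ is close to its spectral radius.

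For the lower bounds, note that $T$ is self-adjoint for the inner product $M$, and that $\lambda_\pm$ belong to its $L^2$ spectrum. Let $\Sigma$ be its spectral projector for the $\eta$-neighborhood of $\lambda_\pm$. Choose a bounded $e$ with $\Sigma e\ne0$ and start from $e_0=\delta e$. For fixed $i$, (6) gives

$$e_i=\delta\prod_{j<i}(\mathrm{id}-\gamma_jT)e+O(\delta^2).$$

With full steps and $\eta<|1-\lambda_\pm|$, the $M$-norm of the product is at least $(|1-\lambda_\pm|-\eta)^iM(\Sigma e)^{1/2}$. For $\lambda_-<1$, the bound at $\lambda_-$ holds with arbitrary steps in $(0,1]$. Let $\delta\to0$, then $i\to\infty$, and then $\eta\to0$. ∎

*Remark 3.1:* For bounded gains, the stabilized adjoint of [1] differs from the extremal adjoint by $O(\|e_i\|_\infty)$. So (6) holds with $T=\mathrm{id}$ for the Newton model of [1]. For systems (1) and full steps, this confirms the quadratic convergence expected there.

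## IV. THE KERNEL OF THE MODEL ERROR

### A. A Representation on Variations With Zero Endpoint

Fix an extremal with control $u^*$ and a reference time $t_0$. Unless stated otherwise, $t_0=0$. Let $\Phi_t$ be the flow of $f(\cdot,u^*(t))$ with $\Phi_{t_0}=\mathrm{id}$. The substitution $g=\Phi_t(x)$, $u=u^*(t)+\tilde u$ gives

$$\dot x=\sum_a\tilde u_aY_a^t(x),\qquad Y_a^t=\Phi_t^*f_a,\qquad L_t(x,\tilde u)=l(\Phi_t(x),u^*(t)+\tilde u,t).$$

The extremal becomes the constant curve $x=g(t_0)$, $\tilde u=0$, at which all expressions below are evaluated. Its adjoint is

$$q(t)=p(t_0)-\int_{t_0}^t\partial_xL_\sigma\,d\sigma. \tag{7}$$

In a chart for $x$, the linearization is $\dot z=B(t)v$, where $B(t)$ has columns $Y_a^t$.

To a quadratic integrand $\mathcal L=v^TR_0v+2v^TSz+z^TQz$ we associate the kernel

$$\kappa[\mathcal L](t,\tau)=\Gamma(t)B(\tau)-B(t)^T\Gamma(\tau)^T,\qquad \Gamma(t)=S(t)-B(t)^T\!\int^tQ. \tag{8}$$

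The lower limit of integration cancels. Substitution shows that $\kappa[\mathcal L]=0$ when $\mathcal L=\frac d{dt}(z^T\Theta(t)z)$ with $\Theta$ symmetric.

Let $\mathcal L_H$ and $\mathcal L_M$ be the integrands of $H$ and $M$. Write $R=l_{uu}$, $\tilde R=W_{uu}$, and $\kappa=\kappa[\mathcal L_H-\mathcal L_M]$.

*Proposition 4.1:* For $v\in V$, the model error $E=H-M$ satisfies

$$E(v)=\int_0^{t_f}v^T(R-\tilde R)v\,dt+\iint_{\tau<t}v(t)^T\kappa(t,\tau)v(\tau)\,d\tau\,dt. \tag{9}$$

With $\partial_a=\partial/\partial\tilde u_a$,

$$\begin{aligned}\kappa_{ab}(t,\tau)={}&\langle q(t),[Y_b^\tau,Y_a^t]\rangle+Y_b^\tau\partial_aL_t-Y_a^t\partial_bL_\tau\\&-\int_\tau^tY_a^tY_b^\tau L_\sigma\,d\sigma-\kappa[\mathcal L_M]_{ab}(t,\tau).\end{aligned} \tag{10}$$

In particular, $\kappa$ depends neither on the chart nor on $t_0$.

*Proof:* For $v\in V$, integration by parts turns $\int(2v^TSz+z^TQz)$ into $2\int v^T\Gamma z$. Substitute $z(t)=\int_0^tBv$ in one half of this term and $z(t)=-\int_t^{t_f}Bv$ in the other. This gives (9).

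The integrand $\mathcal L_H$ is the Hessian in $(x,\tilde u)$ of $L_t+\sum_a\tilde u_a\langle q(t),Y_a^t\rangle$. So its matrix $Q$ is $\partial_x^2L_t$, and the $a$th row of its matrix $S$ is $\partial_x\partial_aL_t+q(t)^T\mathrm DY_a^t$. Inserting these in (8) and using $q(\tau)=q(t)+\int_\tau^t\partial_xL_\sigma\,d\sigma$ gives (10).

Every term of (10) is invariant under time-independent diffeomorphisms of $x$. A change of $t_0$ is such a diffeomorphism. ∎

### B. A Coefficient That No Weight Can Cancel

*Proposition 4.2:* Let $\bar g$ have finite order $s$, with $k$ as in Definition 2.3, and put $j=s-k$. There are a neighborhood $U$ of $\bar g$, indices $a,b$, and a smooth one-form $\alpha$ on $U$ with the following property. For any primal weight $W$, define

$$\beta_W(t,g,p)=\partial_t^{k-1}\partial_\tau^{j}\kappa_{ab}(t,\tau)\big|_{\tau=t},$$

where $\kappa$ is computed along the extremal passing through $(g,p)$ at the given time. Then

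$$\beta_W(t,g,p+\sigma\alpha(g))=\beta_W(t,g,p)+\sigma\qquad(g\in U,\ \sigma\in\mathbb R). \tag{11}$$

*Proof:* The Lie bracket induces a tensor $D_k\times D_k\to TG/D_k$. Near $\bar g$ it vanishes on $D_j\times D_k$ and on $D_{j+1}\times D_{k-1}$. For $j=k-1$ this is the hypothesis. For $j=k-2$ it follows from the involutivity of $D_{k-1}$ and the identity

$$[X,[f_0,Z]]=[f_0,[X,Z]]-[[f_0,X],Z],\qquad X\in D_{k-2},\ Z\in D_{k-1}.$$

The tensor does not vanish on $D_{j+1}\times D_k$ at $\bar g$. We can therefore choose $a$, $b$, and a one-form $\alpha$ annihilating $D_k$ such that

$$\langle\alpha,[\operatorname{ad}_{f_0}^jf_b,\operatorname{ad}_{f_0}^{k-1}f_a]\rangle=1\quad\text{near }\bar g. \tag{12}$$

Take as reference time $t_0$ the time at which (11) is to be checked. We first show that $u^*,\dot u^*,\dots,u^{*(k-1)}$ at $t_0$ depend on $p$ only through its restriction to $D_k$. Along an extremal, the functions $y_{c,i}=\langle p,\operatorname{ad}_{f_0}^if_c\rangle$ satisfy

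$$\dot y_{c,i}=y_{c,i+1}+\sum_du_d\langle p,[f_d,\operatorname{ad}_{f_0}^if_c]\rangle-(\operatorname{ad}_{f_0}^if_c)\,l.$$

For $i\le k-2$ the brackets lie in $D_{i+1}$. Starting from (2), induction shows that $u^{*(i)}$ is a function of $t$, $g$, and the $y_{c,i'}$ with $i'\le i$, for every $i\le k-1$. This proves the claim.

Insert (7) in (10). Apart from $\langle p(t_0),[Y_b^\tau,Y_a^t]\rangle$, each term is a sum of products of a function of $t$ and a function of $\tau$. These functions are built from time, $u^*$, the spatial derivatives of $\Phi$, and integration from $t_0$. Their derivatives of order at most $k-1$ at $t_0$ are determined by $t_0$, $g$, and $u^*(t_0),\dots,u^{*(k-1)}(t_0)$. They are thus unchanged when $\sigma\alpha$ is added to $p$. The same holds for the fields $Y_c^{(i)}=\partial_t^iY_c^t|_{t_0}$ with $i\le k-1$. Hence $\beta_W$ changes by

$$\sigma\langle\alpha,[Y_b^{(j)},Y_a^{(k-1)}]\rangle. \tag{13}$$

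Finally, $\partial_t^iY_c^t=\Phi_t^*X_{c,i}$, where $X_{c,0}=f_c$ and $X_{c,i+1}=\partial_tX_{c,i}+[f(\cdot,u^*(t)),X_{c,i}]$. Since $D_1,\dots,D_{k-1}$ are involutive, induction gives $X_{c,i}\equiv\operatorname{ad}_{f_0}^if_c$ modulo $D_i$ for $i\le k-1$. By (12) and the vanishing properties of the tensor, (13) equals $\sigma$. ∎

## V. LOWER BOUNDS

### A. Bounds That Are Uniform in the Weight

*Definition 5.1:* A *test family of order $s<\infty$* is a nonempty open set $\mathcal O\subset T^*G$ of initial data $\nu=(g_0,p_0)$ whose extremals exist on $[0,t_f]$, end at points of order $s$, and have $H$ coercive on $V$.

Coercivity holds on short horizons, and the points of order $s$ form an open set. So for small $t_f$, any given covector at a point of finite order lies in a test family.

For $\nu\in\mathcal O$, let $\mathcal J=\{w:H(w,V)=0\}$. Then $L^2=V\oplus\mathcal J$, and $w\mapsto z_w(t_f)$ is injective on $\mathcal J$. The Hessian of the terminal cost at $g(t_f)$ can be prescribed freely. Hence, for $\varepsilon\in(0,1]$, there is a terminal cost $m_{\nu,\varepsilon}$ for which the extremal is stationary and

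$$H(v+w)=H(v)+\varepsilon|z_w(t_f)|^2,\qquad v\in V,\ w\in\mathcal J. \tag{14}$$

Here $|\cdot|$ is a fixed Riemannian norm on $G$. The extremal is then an SSC minimizer whose coercivity constant is of order $\varepsilon$. The cost $m_{\nu,\varepsilon}$ need not be convex.

*Theorem 5.1:* Every test family $\mathcal O$ contains a compact set $\mathcal O_1$ with the following properties.

(a) Assign to each $\nu\in\mathcal O$ any terminal cost that makes its extremal an SSC minimizer, with Hessian at $g(t_f)$ continuous in $\nu$. There is $c>0$ such that, for every primal weight, some $\nu\in\mathcal O_1$ has

$$\rho_1\ge c$$

for every terminal weight.

(b) There is $C$ such that, for every primal weight with $W_{uu}=l_{uu}$, some $\nu\in\mathcal O_1$ has

$$\rho\ge1-C\varepsilon$$

for the terminal cost $m_{\nu,\varepsilon}$, for every $\varepsilon\in(0,1]$ and every terminal weight. Steepest descent, given by $W(\zeta,\zeta)=v^Tl_{uu}v$ and $P=0$, has $\rho\le1-\varepsilon/C$ for all $\nu\in\mathcal O_1$.

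Since $C$ does not depend on $W$, the bound in (b) persists if the weight is redesigned for each $\varepsilon$. We prove the theorem by showing that no primal weight can approximate the optimal Riccati gain throughout $\mathcal O_1$.

### B. Separation of the Riccati Gains

Choose $\nu_0\in\mathcal O$ maximizing the rank of the Gramian $\int_0^{t_f}BB^T$. By lower semicontinuity and monotonicity in $t$, the rank of $\int_0^tBB^T$ is constant for $\nu$ in a compact neighborhood $\mathcal O_1$ of $\nu_0$ and $t$ in an interval $I=[t_1,t_f]$. We use one chart for all of $\mathcal O_1$. The range $\mathcal R$ of this Gramian is independent of $t\in I$ and continuous in $\nu$. Let $\Pi$ be the orthogonal projector onto $\mathcal R$, so that $\Pi B=B$.

From now on, constants $C$ are independent of $\nu\in\mathcal O_1$, of $\varepsilon$, and of the weights. We may arrange the following.

1. Every $z_0\in\mathcal R$ is reached at time $t_1$ by a control of norm at most $C|z_0|$.
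2. Every $z_0\in\mathcal R$ equals $z_w(t_f)$ for a unique $w\in\mathcal J$. Moreover, $\|w\|\le C|z_0|$ and $|z_w(t)-z_0|\le|z_0|/2$ on $I$.
3. For $t\in I$ and $\nu\in\mathcal O_1$, the state $g(t)$ lies in one neighborhood $U$ from Proposition 4.2.

Property 1 follows from constancy of the rank. Constancy also makes the orthogonal projector onto $V$ continuous in $\nu$, so $H$ is uniformly coercive on $V$. Subtracting from a minimum-norm control its $H$-projection onto $V$ gives the bound on $w$. Then $|z_w(t)-z_0|\le C\sqrt{t_f-t}\,|z_0|$. Properties 2 and 3 follow on increasing $t_1$ and shrinking $\mathcal O_1$.

If $M$ is coercive, its Riccati equation has a solution $\Theta_M$ on $[0,t_f]$. Indeed, as long as the solution exists it represents the optimal cost-to-go. This is bounded above by taking $v=0$ and below by coercivity, which excludes finite escape. Completing the square gives a gain $K_M$ with

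$$\mathcal L_M+\tfrac d{dt}(z^T\Theta_Mz)=|v+K_Mz|^2_{\tilde R},\qquad M(v)=\int_0^{t_f}|v+K_Mz|_{\tilde R}^2\,dt. \tag{15}$$

The same holds for a coercive $H$, with a gain $K_H$ and with $R$ in place of $\tilde R$.

*Proposition 5.2:* For every $c_1$ there is $\eta_0>0$ with the following property. For every primal weight there is $\nu\in\mathcal O_1$ such that

$$\eta:=\|R-\tilde R\|_{L^\infty(I)}+\|(K_H-K_M)\Pi\|_{L^2(I)}\ge\eta_0$$

for all terminal costs and terminal weights for which the extremal is an SSC minimizer, $M$ is coercive, and $\|K_H\Pi\|_{L^2(I)}\le c_1$.

*Proof:* Let $\Omega\subset\mathbb R\times T^*G$ be the open set swept out for $t_1<t<t_f$ by extremals starting in the interior of $\mathcal O_1$. Choose $\chi\in C_c^\infty(\Omega)$ with integral one for the product of $dt$ and the Liouville measure. For a fixed small $\sigma>0$, the function

$$\varphi(t,g,p)=\sigma^{-1}\big(\chi(t,g,p-\sigma\alpha(g))-\chi(t,g,p)\big)$$

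has compact support in $\Omega$. Translation in the fibers preserves the measure, so (11) gives $\int\varphi\beta_W=1$ for every $W$. The extremal flow also preserves the measure. Hence along some extremal from $\mathcal O_1$,

$$\int_I\varphi\beta_W\,dt\ge1/\operatorname{vol}(\mathcal O_1). \tag{16}$$

Fix this extremal and suppose $\eta\le1$. Total derivatives do not affect $\kappa$, and $\Pi B=B$. By (15), we may therefore compute $\kappa$ from (8) with

$$S=(RK_H-\tilde RK_M)\Pi,\qquad Q=\Pi(K_H^TRK_H-K_M^T\tilde RK_M)\Pi.$$

Both have $L^1(I)$ norm at most $C(c_1)\eta$. So does $\Gamma$, if we integrate from $t_1$. Now $\beta_W$ is the $(a,b)$ entry of

$$\Gamma^{(k-1)}B^{(j)}-\big(\Gamma^{(j)}B^{(k-1)}\big)^T.$$

Integrate by parts in (16) until no derivative falls on $\Gamma$. The derivatives of $\varphi$ and $B$ along extremals are bounded independently of $W$. Thus the left side of (16) is at most $C(c_1)\eta$. ∎

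### C. Proof of Theorem 5.1

*Part (a):* By continuity, $K_H$ is bounded on $\mathcal O_1$. Take $\nu$ from Proposition 5.2 and suppose $\theta:=\rho_1\le1/2$. By (4) and (5),

$$(1-\theta)M\le H\le(1+\theta)M,\qquad \|R-\tilde R\|_\infty\le C\theta.$$

Given $z_0\in\mathcal R$, steer to $z_0$ at time $t_1$ as in property 1. Let $w$ be the continuation of this control by the feedback $v=-K_Hz$, and $w'$ its continuation by $v=-K_Mz$. By (15) and its analog for $H$, we have $H(w)\le H(w')$, $H(w)\le C|z_0|^2$, and

$$\int_I|(K_M-K_H)z_w|_{\tilde R}^2\,dt=M(w)-M(w')\le\frac{H(w)}{1-\theta}-\frac{H(w)}{1+\theta}\le C\theta|z_0|^2.$$

The maps $z_0\mapsto z_w(t)$ preserve $\mathcal R$ and have uniformly bounded inverses. Summing over an orthonormal basis of $\mathcal R$ gives $\|(K_M-K_H)\Pi\|_{L^2(I)}^2\le C\theta$. Hence $\eta_0\le C\sqrt\theta$, which proves (a).

*Part (b):* By property 2, there is a linear map $K_0(t)$ on $\mathcal R$ with $w(t)=-K_0(t)z_w(t)$ on $I$ for all $w\in\mathcal J$, and $\|K_0\Pi\|_{L^2(I)}\le C$. Use $\tilde R=R$, $M\le H/\lambda_-$, (14), and (15). For $w\in\mathcal J$ with endpoint $z_0$, these give

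$$\int_I|(K_H-K_0)z_w|_R^2\,dt\le H(w)\le C\varepsilon|z_0|^2,$$

$$\int_I|(K_M-K_0)z_w|_R^2\,dt\le M(w)\le C\varepsilon|z_0|^2/\lambda_-.$$

Again sum over a basis of $\mathcal R$. The first inequality bounds $\|K_H\Pi\|_{L^2(I)}$ by a constant $c_1$ independent of $\varepsilon$. For the extremal of Proposition 5.2, the two together give

$$\eta_0\le C\sqrt\varepsilon\,(1+\lambda_-^{-1/2}).$$

Thus $\lambda_-\le C'\varepsilon$ for $\varepsilon$ below a fixed threshold, and (4) gives the lower bound. Enlarging the constant makes the bound trivial above that threshold.

Finally, (14) and property 2 give $\varepsilon\|v\|^2/C\le H(v)\le C\|v\|^2$ on $L^2$. A constant step $\gamma$ with model $M$ is a full step with model $M/\gamma$. For steepest descent and a small fixed $\gamma$, (4) then gives the upper bound. ∎

### D. Corrections of Finite Rank

For a fixed weight, the loss of superlinear convergence occurs on almost every extremal, and it survives every correction of finite rank.

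*Theorem 5.3:* Let $\mathcal O$ be a test family of order $s$ and $W$ a primal weight. For almost every $\nu\in\mathcal O$ there is $c=c(W,\nu)>0$ such that

$$\rho_1\ge c\,(N+1)^{-s}$$

for every terminal cost making the extremal an SSC minimizer, every terminal weight, every $N\ge0$, and every correction of rank at most $N$.

The exponent is locally sharp. Every point of order $s$ has a neighborhood $U$ and a primal weight with $W_{uu}=l_{uu}$ such that, for each SSC minimizer staying in $U$, a suitable terminal weight and corrections of rank at most $N$ give $\rho_1=O(N^{-s})$.

The two assertions are proved in Appendices A and B.

## VI. CONNECTIONS THAT REMOVE THE ADJOINT

*Theorem 6.1:* Let $U\subset G$ be open and connected. Suppose that, on $U$, $D_n=TG$ and each $D_j$ is the kernel of $\mathrm D\pi_j$ for a surjective submersion $\pi_j:U\to X_j$ with connected fibers. Then there are torsion-free connections on $U\times\mathbb R^r$ and $U$, depending only on $f$, such that

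$$\mathbb D^2\mathcal P(\xi)\cdot(\zeta,\zeta)=0 \tag{17}$$

for every trajectory $\xi$ in $U$, every tangent $\zeta$, and every gain. With $W=\mathbb D^2l$ and $P=\mathbb D^2m$, full steps converge locally and quadratically to every SSC minimizer in $U$.

Conversely, if an open set $U$ contains a point of finite order, no connection on $U\times\mathbb R^r$ satisfies (17) for all trajectories in $U$ and all tangent $\zeta$.

By the Frobenius theorem, every point of order $\infty$ has a neighborhood satisfying the hypothesis of the first part.

*Proof:* Call a map *affine* if its second covariant derivative vanishes. For torsion-free connections, this means that it sends geodesics to geodesics. We give each tangent bundle the complete lift of the connection on its base. This is the torsion-free connection whose geodesics are the Jacobi fields along geodesics [14]. Thus bundle projections are affine, and so are tangent maps of affine maps.

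Put $X_{-1}=U\times\mathbb R^r$ and $X_0=U$, and let $\varpi_j:X_{j-1}\to X_j$ be the natural submersions. If $\psi$ is a first integral of $D_j$ and $Y$ is a section of $D_j$, then

$$Y(f_0\psi)=[Y,f_0]\psi. \tag{18}$$

The right side vanishes for $Y\in D_{j-1}$. Hence, for $j\ge1$, the velocity $\mathrm D\pi_j\cdot f=\mathrm D\pi_j\cdot f_0$ descends to a map $F_j:X_{j-1}\to TX_j$. Set $F_0=f$.

We construct connections making every $\varpi_j$ and $F_j$ affine, by descending induction. Since $X_n$ is a point, any torsion-free connection on $X_{n-1}$ will do. Suppose $\varpi_{j+1}$ and $F_{j+1}$ are affine, and consider the affine subbundle

$$\mathcal E_j=\{(x,\dot x)\in TX_j:\ \mathrm D\varpi_{j+1}\cdot\dot x=F_{j+1}(x)\}.$$

It is the set on which two affine maps agree. A geodesic tangent to it has the same image under both maps, and so remains in it. Thus $\mathcal E_j$ is totally geodesic and inherits a connection.

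The map $F_j$ takes values in $\mathcal E_j$ and covers the submersion $\varpi_j$. Its derivative along the fibers of $\varpi_j$ has range $\mathrm D\pi_j(D_{j+1})=\ker\mathrm D\varpi_{j+1}$. This follows from (18) for $j\ge1$, and from (1) for $j=0$. So $F_j:X_{j-1}\to\mathcal E_j$ is a submersion.

Locally a submersion is a projection, which is affine for a product connection. The condition $\mathbb D^2F_j=0$ is pointwise and affine in the Christoffel symbols of $X_{j-1}$. A partition of unity therefore gives a torsion-free connection on $X_{j-1}$ making $F_j$ affine. Then $\varpi_j$, which is $F_j$ followed by the bundle projection, is affine too. At $j=0$ we find that $f$ and the projection $U\times\mathbb R^r\to U$ are affine.

Let $\xi_\sigma(t)=(g_\sigma(t),u_\sigma(t))$ be the geodesic in $\sigma$ with initial point $\xi(t)$ and initial velocity $\zeta(t)$. Each curve $\sigma\mapsto g_\sigma(t)$ is a geodesic. Hence, for almost every $t$, both $\sigma\mapsto\dot g_\sigma(t)$ and $\sigma\mapsto f(\xi_\sigma(t))$ are geodesics of $TU$. Their initial points agree by (1), and their initial velocities agree by the linearization of (1). So they coincide, and $\xi_\sigma$ is a trajectory for small $\sigma$.

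Differentiating $\mathcal P(\xi_\sigma)=\xi_\sigma$ twice covariantly gives (17). By (3), $M=H$ at every stationary trajectory, and Proposition 3.1 gives quadratic convergence.

For the converse, suppose (17) holds. Take a test family with a short horizon near the point of finite order, and let $W$ be the symmetric part of $\mathbb D^2l$ there. By (3), $E(v)=0$ for all smooth $v\in V$ supported in $(0,t_f)$. These are dense in $V$, so $E$ vanishes on $V$ along every extremal of the family. This contradicts Lemma A.1. ∎

## VII. WORKED EXAMPLES

### A. Fully Actuated Attitude Control

The example of [1] is $\dot g=g\hat u$ on $SO(3)$, with linearization $\dot z=v-u\times z$. The curve $g\exp(\sigma\hat z)$ is a state trajectory for the control

$$u+\sigma v+\tfrac12\sigma^2\,v\times z+O(\sigma^3).$$

Differentiating $h$ twice along this family shows that $M=H$ at stationary trajectories for

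$$W(\zeta,\zeta)=\mathbb D_0^2l(\zeta,\zeta)+l_u\cdot(v\times z),\qquad P=\mathbb D_0^2m,$$

where $\mathbb D_0$ refers to the (0) connection. This amounts to replacing the adjoint by $-l_u$ in [1, Eq. (89)].

For the rigid body $\dot g=g\hat\omega$, $J\dot\omega+\omega\times J\omega=u$, the stationarity condition (2) determines only half of the adjoint. The same family of curves nevertheless gives a global primal weight. Write $\zeta=(z,y,v)$, and let $\dot z$ and $\dot y$ abbreviate the pointwise expressions

$$\dot z=y-\omega\times z,\qquad \dot y=J^{-1}(v-y\times J\omega-\omega\times Jy).$$

The second derivatives of $\omega$ and $u$ along the family are

$$\omega''=y\times z,\qquad u''=J(\dot y\times z+y\times\dot z)+\omega''\times J\omega+\omega\times J\omega''+2\,y\times Jy.$$

The weights $W=\mathbb D_0^2l+l_\omega\cdot\omega''+l_u\cdot u''$ and $P=\mathbb D_0^2m+m_\omega\cdot\omega''$ therefore give quadratic convergence at every SSC minimizer.

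### B. Underactuated Systems

Suppose the rigid body has only two independent torque directions $b_1,b_2$. Then $D_1$ is involutive and $D_2$ has rank four. The fields $[f_a,f_0]$ project to the left-invariant fields on $SO(3)$ generated by $J^{-1}b_a$. Their bracket leaves their span, so $D_2$ is nowhere involutive. The fields $[f_a,[f_0,f_b]]$ are constant and have only an $\omega$ component. Hence the order is either $2$ everywhere or $3$ everywhere, and Theorems 5.1 and 5.3 apply for every inertia matrix.

On compact groups the obstruction is always present in the following sense.

*Proposition 7.1:* Let $G$ be compact and $f_0,\dots,f_r$ left invariant, with $r<n$. If the strong accessibility rank condition holds, the bracket order is finite at every point.

*Proof:* By invariance, the order is defined everywhere and is constant. Suppose it is infinite. Let $\mathfrak h$ be the last of the subalgebras $D_j(e)$ that differs from $\mathfrak g$. Then $\mathfrak g=\mathfrak h+[A,\mathfrak h]$, where $A=f_0(e)$.

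Let $A'$ be the component of $A$ orthogonal to $\mathfrak h$ for an invariant inner product. For $X\in\mathfrak h$,

$$\langle A',[A,X]\rangle=\langle A',[A',X]\rangle+\langle A',[A-A',X]\rangle=0.$$

Thus $A'$ is orthogonal to $\mathfrak g$, and so $A\in\mathfrak h$. This gives $\mathfrak g=\mathfrak h$, a contradiction. ∎

On $SO(3)$, for instance, $\dot g=g(u_1\hat e_1+u_2\hat e_2)$ has order $1$, and $\dot g=g(\hat e_3+u\hat e_1)$ has order $2$.

## VIII. CONCLUSION

For a strongly accessible control-affine system, one of two alternatives holds near each point of an open dense set. Either the system is feedback linearizable, and a change of connection removes the adjoint from the Newton model of [1] without losing quadratic convergence. Or the bracket order is finite, and no weight depending only on state, control, and time can do so. In the second case, a weight with the exact control Hessian is no better than steepest descent in the worst case, up to a constant factor in the iteration count.

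We have not proved Theorem 5.1(b) without the assumption $W_{uu}=l_{uu}$. Theorems 5.1(a) and 5.3 do not need it. The results also do not cover methods with momentum or with models that are updated from past iterates.

## APPENDIX A
## THE LOWER BOUND IN THEOREM 5.3

*Lemma A.1:* Let $\mathcal O$ be a test family of order $s$ and $W$ a primal weight. For almost every $\nu\in\mathcal O$ there is $c>0$ such that, for each $N\ge1$, the space $V$ contains an $N$-dimensional subspace on which $|E(v)|\ge cN^{-s}\|v\|^2$.

*Proof:* By (11), $\beta_W(t_f,\cdot)$ has exactly one zero on each line in the direction $\alpha$. Its zero set is therefore null. Countably many neighborhoods $U$ cover the endpoints, and the extremal flow is a diffeomorphism. Thus, for almost every $\nu$, the kernel $\kappa$ has a nonzero derivative of order $s-1$ at $(t_f,t_f)$. Fix such a $\nu$.

Suppose first that $R\not\equiv\tilde R$. Choose a vector $v_0$ and an interval on which $v_0^T(R-\tilde R)v_0$ is bounded away from zero. Consider controls parallel to $v_0$ and supported on a sufficiently short subinterval. For these, the first term of (9) dominates the second. Since $V$ has finite codimension, the claim follows.

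Now let $R\equiv\tilde R$. Let $d\le s-1$ be the smallest order of a derivative of $\kappa$ that is nonzero somewhere on the diagonal. Then $\kappa(t,\tau)=(t-\tau)^d\Lambda(t,\tau)$ with $\Lambda$ smooth, and $\Lambda_0=\Lambda(t_*,t_*)\ne0$ for some $t_*\in(0,t_f)$. The identity $\kappa(\tau,t)=-\kappa(t,\tau)^T$ gives $\Lambda_0^T=(-1)^{d+1}\Lambda_0$.

Let $E_0$ be the double integral in (9) with $\Lambda$ replaced by $\Lambda_0$. For smooth, compactly supported $\psi$,

$$E_0(\psi^{(d+1)})=d!\int(\psi^{(d+1)})^T\Lambda_0\psi\,dt. \tag{19}$$

The bilinear form on the right is nonzero, and it is symmetric by integration by parts. So there is $\psi\in C_c^\infty((0,1);\mathbb R^r)$ with $E_0(\psi^{(d+1)})=\mu\|\psi^{(d+1)}\|^2\ne0$.

Fix an interval $I_*$ around $t_*$ such that $(n+1)^{d+1}|\Lambda-\Lambda_0|\le|\mu|/2$ on $I_*\times I_*$. Divide it into $N$ equal blocks, and each block into $n+1$ cells of length $\delta$. Place a rescaled copy of $\psi^{(d+1)}$ in each cell.

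In each block, some nonzero combination $v$ of the $n+1$ copies satisfies the $n$ equations $\int Bv=0$. By (19) and scaling, $E_0(v)=\mu\delta^{d+1}\|v\|^2$. By the choice of $I_*$,

$$|E(v)-E_0(v)|\le\tfrac12|\mu|\delta^{d+1}\|v\|^2.$$

The $N$ pairs $(z_v,v)$ obtained in this way have disjoint supports, so they are orthogonal both in $L^2$ and for $E$. On their span, $\operatorname{sign}(\mu)E(v)\ge\frac12|\mu|\delta^{d+1}\|v\|^2$. Since $\delta=|I_*|/(N(n+1))$ and $d+1\le s$, the lemma follows. ∎

Given a correction of rank at most $N$, apply the lemma with $N+1$. The resulting subspace contains a nonzero $v$ orthogonal to every $\phi_i$. Neither the correction nor the terminal terms contribute to $M(v)$ or $H(v)$. Hence

$$|1-H(v)/M(v)|=|E(v)|/M(v)\ge c'(N+1)^{-s},$$

with $c'>0$ depending only on $W$ and $\nu$. Equation (4) completes the proof. ∎

## APPENDIX B
## SHARPNESS IN THEOREM 5.3

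We first construct local coordinates $(x,y^{k-1},\dots,y^0)$ on $G\times\mathbb R^r$, as in partial feedback linearization. They will satisfy

$$\dot x=F(x,y^{k-1}),\qquad \dot y^i\ \text{is a subvector of}\ y^{i-1}\quad(1\le i\le k-1), \tag{20}$$

with $F$ affine in $y^{k-1}$ when $s$ is odd. For $k=1$, take any chart $x$ and $y^0=u$.

For $k\ge2$, let $x$ be a complete set of independent first integrals of $D_{k-1}$. Complete it by $y^{k-1}$ to such a set for $D_{k-2}$. By (18), $\dot x=F(x,y^{k-1})$, and the range of $\partial F/\partial y^{k-1}$ is the projection of $D_k$.

If $s$ is odd, then $[D_{k-1},D_k]\subset D_k$, so this projection depends only on $x$. Let the columns of $F_1(x)$ be a basis of it. Then $F=F_0(x)+F_1(x)w(x,y^{k-1})$, with $\partial w/\partial y^{k-1}$ onto. Choosing $y^{k-1}$ to contain $w$ makes $F$ affine in $y^{k-1}$.

Suppose $y^i$ has been chosen, with $i\ge2$, so that $(x,y^{k-1},\dots,y^i)$ is a complete set of independent first integrals of $D_{i-1}$. By (18), $\dot y^i=f_0y^i$ consists of first integrals of $D_{i-2}$, and its differential is onto when restricted to $D_{i-1}$. It can therefore be completed to $y^{i-1}$. Finally, $y^0:=\dot y^1$ is an invertible affine function of $u$. This gives (20).

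Let $W$ and $P$ be the ordinary Hessians of $l$ and $m$ in these coordinates, extended from a smaller neighborhood $U$. Since $y^0$ is affine in $u$, we have $W_{uu}=l_{uu}$, and the extension can preserve this. Only the first equation of (20) is nonlinear. Writing $p_x$ for its adjoint, we obtain

$$H(v)-M(v)=\int_0^{t_f}\big\langle p_x,\mathrm D^2F\cdot\big((\delta x,\delta y^{k-1}),(\delta x,\delta y^{k-1})\big)\big\rangle\,dt. \tag{21}$$

The map $v\mapsto\delta y^{k-1}$ is a product of bounded operators and $k-1$ integrations. The map $v\mapsto\delta x$ contains $k$ integrations. So the operator of each term of (21) contains at least $2k-2$ integrations or their adjoints. When $s$ is odd, the term quadratic in $\delta y^{k-1}$ is absent, and each term contains at least $2k-1$.

Integration has singular values $O(N^{-1})$. The singular value inequalities for sums and products show that the operator of $H-M$ has singular values $O(N^{-s})$. It has a bounded kernel, so its eigenfunctions for nonzero eigenvalues are bounded.

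Use its $N$ leading spectral terms as the correction. The corrected model differs from $H$ by $O(N^{-s})$ in operator norm. Since $H$ is coercive, so is the corrected model for large $N$, and (4) gives $\rho_1=O(N^{-s})$. ∎
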